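\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Exact Degree Threshold for\\ Johnson--Lindenstrauss Embeddings via Kronecker Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
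\maketitle

\begin{abstract}
The Kronecker fast Johnson--Lindenstrauss transform (KFJLT) reads a tensor of
degree $d$ through inner products with Kronecker vectors. All known bounds on
its number of rows are exponential in $d$. We determine the optimal exponential
rate, and show that a KFJLT attains it. For large mode sizes, the number of
Kronecker measurements that is necessary and sufficient for a
Johnson--Lindenstrauss embedding of constant distortion is
\[
 \exp\big((1-\gamma)d+O(\sqrt d)\big),\qquad e^{1-\gamma}=1.5262\ldots,
\]
where $\gamma$ is Euler's constant. The upper bound holds for the KFJLT with
random phases in place of random signs. The lower bound holds for every
embedding into Hilbert space: the measurements may be adaptive and arbitrarily
ill-conditioned, and the embedding may be nonlinear. We also find the rate for
all mode sizes, the optimal distortion inside the window of width $\sqrt d$, and
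the optimal distortion exponent below it. The main tool is a sharp
noncommutative Khintchine inequality for Schatten exponents below $2$. As an
application, we identify the threshold for the subspace embeddings used in
sketched CP tensor decomposition.
\end{abstract}

\section{Introduction}

A Johnson--Lindenstrauss (JL) embedding is a random map, drawn without knowledge
of the data, that is likely to preserve the distance between any two given
points. On a tensor product space
$\C^N=\C^{n_1}\otimes\cdots\otimes\C^{n_d}$, a dense random matrix is too large
to use. The usual remedy is to measure the input only against \emph{Kronecker
vectors} $v_1\otimes\cdots\otimes v_d$, since such a measurement is cheap for
inputs given in factored form. This paper determines what that restriction costs
as the degree $d$ grows.

\subsection{Review of the KFJLT}

The KFJLT was proposed by Battaglino, Ballard and Kolda \cite{BBK} for fitting
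the CP decomposition. It has the form
\begin{equation}\label{eq:kfjlt}
 \Phi=\sqrt{N/m}\;S\,(U_1\otimes\cdots\otimes U_d)\in\C^{m\times N}.
\end{equation}
Here $S$ samples $m$ coordinates uniformly with replacement, and $U_k$ is the
unitary discrete Fourier transform times a diagonal matrix of random signs. It
can be applied to a Kronecker vector in $O(\sum_k n_k\log n_k+dm)$ operations.

Jin, Kolda and Ward \cite{JKW} proved that $\Phi$ embeds any $p$ points once $m$
is of order $\eps^{-2}\log^{2d-1}p$, up to further logarithms. They suspected
that this bound was pessimistic, while noting that some embedding power has to
be lost as the degree increases. Bamberger, Krahmer and Ward \cite{BKW} improved
the bound to $C(d)\,\eps^{-2}\log^dp$. This leaves two questions. How fast must
$m$ grow with $d$? And is the growth a defect of the design \eqref{eq:kfjlt},
which better measurements or better processing could reduce?

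\subsection{Our contribution: the exact threshold}

We answer both questions. The governing quantity is
\begin{equation}\label{eq:H}
 H=\sum_{k=1}^d h(n_k),\qquad h(n)=\log n-\sum_{j=2}^n\frac1j,\qquad
 1-\gamma-\frac1{2n}\le h(n)\le 1-\gamma .
\end{equation}
We prove the following.
\begin{enumerate}
\item Every JL embedding of constant distortion needs $e^{H-O(\sqrt d)}$
Kronecker measurements, even if it is adaptive and nonlinear and its target
dimension is unbounded (Theorem~\ref{thm:lower}).
\item The transform \eqref{eq:kfjlt} with Haar-distributed factors succeeds with
$e^{H+O(\sqrt d)}$ rows. With Fourier factors and random phases it succeeds with
$e^{(1-\gamma)d+O(\sqrt d)}$ rows, which is the same bound once all
$n_k\ge\sqrt d$ (Theorem~\ref{thm:upper}).
\item For large modes, the optimal distortion across the threshold is given
asymptotically by the normal distribution function. Below the threshold it is
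exponential in $d$, with an explicit exponent (Theorem~\ref{thm:profile}).
\end{enumerate}

The difficulty in the lower bound is cancellation. A sum of $m$ Kronecker
vectors can be far shorter than each of its terms, so it cannot be estimated
term by term. We show that cancellation gives no advantage in the fractional
moments that control the problem. This follows from a matrix inequality
(Theorem~\ref{thm:nck}) that is applied once for each mode. Its constant has to
be sharp, because any loss would be raised to the power $d$.

\subsection{Related work}

Besides the KFJLT \cite{JKW,MB,BKW}, the sketches that use only Kronecker
measurements include tensor random projections \cite{SGTU}, modewise maps, and
\textsc{TensorSketch} \cite{PP}, whose rows are Kronecker vectors after a Fourier
transform of the output. Ahle et al.\ \cite{Ahle} proved exponential lower bounds
for two particular constructions, independent Rademacher rows and
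\textsc{TensorSketch}. They also gave a recursive sketch whose cost is polynomial
in $d$. Its rows are tree tensor networks and not Kronecker vectors.

Meyer and Avron \cite{MA} computed the worst-case variance for independent
Kronecker rows. Their results give row counts of order $3^d$ for real Gaussian
factors, $2^d$ for complex Gaussian factors, and $(2-\frac2{n+1})^d$ for complex
spherical factors in dimension $n$. They also showed that Kronecker inputs are
the worst case for the variance. Table~\ref{tab:base} compares these rates with
the optimal ones. Beretta and Musco \cite{BM} proved that
$2^{O(d)}\eps^{-2}r\log^{d+1}(r/\eps)$ independent subgaussian Kronecker rows
embed an $r$-dimensional subspace. Our proof of Theorem~\ref{thm:upper} follows
the same route as theirs, truncation followed by matrix concentration, with sharp
fractional moments as input.

\begin{table}[ht]
\centering\small
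\caption{Base of the exponential in $d$ when every mode has size $n$.}
\label{tab:base}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $n=2$ & $n=3$ & $n=10$ & $n\to\infty$\\
\midrule
Sufficient by the variance bound \cite{MA} & 1.333 & 1.500 & 1.818 & 2\\
Necessary and sufficient, $e^{h(n)}$ & 1.213 & 1.304 & 1.453 & 1.526\\
\bottomrule
\end{tabular}
\end{table}

The closest lower bound is due to Meyer, Swartworth and Woodruff \cite{MSW}. They
showed that adaptive norm estimation needs exponentially many Kronecker
measurements, provided the matrix of measurements is not exponentially
ill-conditioned. We borrow their idea of comparing a Gaussian vector with a
random Kronecker vector. Norm estimation is a weaker task than embedding, so our
theorem does not contain theirs. For embeddings, we need no conditioning
assumption and obtain the exact base.

Several other ideas come from elsewhere. Turning a nonlinear embedding into a
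positive definite function by averaging over translations goes back to Aharoni,
Maurey and Mityagin \cite{AMM}, and was used for sketching in \cite{AKR}.
Lemma~\ref{lem:spectrum} is a continuous version of the familiar description of
the Fourier support of a parity decision tree. For \emph{independent} rows, a
threshold at an entropy is what importance sampling \cite{CD} and the random
energy model \cite{Der} predict. Finally, Theorem~\ref{thm:nck} belongs to the
family of noncommutative Khintchine inequalities \cite{LPP}. Sharp constants are
known for the upper estimate at even exponents \cite{Buc} and for the lower
estimate at exponent $1$ \cite{HM}. We need the upper estimate at exponents below
$2$.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the results and the application to CP
decomposition. Section~\ref{sec:lower} derives the lower bounds from a
linearization (Proposition~\ref{prop:linear}) and a moment inequality
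(Proposition~\ref{prop:moment}). Section~\ref{sec:moment} proves the moment
inequality by induction on the degree. Section~\ref{sec:upper} analyzes the
KFJLT, and Section~\ref{sec:disc} discusses what remains open.
Appendix~\ref{app:profile} proves Theorem~\ref{thm:profile}.

\subsection{Notation}

Throughout, $d\ge2$, $n_k\ge2$ and $N=\prod_kn_k$. We write $\ip vx=v^*x$. The
symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the spectral norm of a
matrix, and $\|\cdot\|_F$ is the Frobenius norm. A \emph{standard Gaussian} vector
has independent complex entries with density $\pi^{-1}e^{-|z|^2}$. A
\emph{spherical} vector in $\C^n$ is uniform on the sphere of radius $\sqrt n$.
The variables $E,E_1,E_2,\ldots$ are independent exponentials of mean one, and
$\Pi_d=E_1\cdots E_d$. We write $\psi=\Gamma'/\Gamma$, and $\mathcal N$ for the
real standard normal distribution function.

\section{Main results for Kronecker embeddings}\label{sec:main}

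\begin{definition}
A random map $f$ from $\C^N$ to a separable Hilbert space is a
\emph{$(D,\eta)$-embedding} if, for every pair $x,y\in\C^N$,
\[
 \PP\big(\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\big)\ge1-\eta .
\]
It \emph{uses $m$ Kronecker queries} if $f(x)$ is a function of a random seed and
of $\ip{v^{(1)}}x,\ldots,\ip{v^{(m)}}x$, where each $v^{(j)}$ is a Kronecker vector
determined by the seed and the first $j-1$ answers. The seed is common to all
inputs, and all functions involved are Borel measurable.
\end{definition}

In particular, every linear map $BM$, where $M$ has $m$ Kronecker rows and $B$ is
arbitrary, uses $m$ Kronecker queries.

\begin{theorem}\label{thm:lower}
If a $(D,1/5)$-embedding uses $m$ Kronecker queries, then
\[
 m\ \ge\ \exp\Big(H-3\sqrt{d\log(100D)}\Big).
\]
\end{theorem}

For the matching upper bound we take the $U_k$ in \eqref{eq:kfjlt} independent,
and of one of two kinds.
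\begin{itemize}
\item \emph{Fourier mixing.} $U_k$ is the unitary discrete Fourier transform
times a diagonal matrix with independent entries uniform on the unit circle. Put
$\bar H=(1-\gamma)d$.
\item \emph{Haar mixing.} $U_k$ is a Haar-distributed unitary matrix. Put
$\bar H=H$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Fix $\eps,\eta\in(0,1)$ and a subspace $V\subset\C^N$ of dimension $r$. Let
$L=\log(16r/(\eps\eta))$. If
\[
 m\ \ge\ 10\,\eps^{-2}\,rL\,\exp\big(\bar H+2\sqrt{dL}\big),
\]
then with probability at least $1-\eta$ the transform \eqref{eq:kfjlt} satisfies
$\|\Phi x\|^2=(1\pm\eps)\|x\|^2$ for all $x\in V$.
\end{theorem}

\begin{remark}
Take $r=1$ and rescale $\Phi$. For fixed $D>1$ and $\eta\le1/5$, the two theorems
show that the least number of queries of a $(D,\eta)$-embedding is
$\exp(H+O(\sqrt d))$, uniformly in the mode sizes. By a union bound, the threshold
for $p$ points and accuracy $\eps$ is $\exp(H+o(d))$ whenever
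$\log(p/\eps)=o(d)$.
\end{remark}

\begin{remark}
The change from signs to phases is needed. Suppose all $n_k$ are even, and let
$x=\bigotimes_k(e_1+e_{1+n_k/2})$. With random signs, half of the Fourier
coefficients of each factor vanish. Hence $\PP(\Phi x\ne0)\le m2^{-d}$, and the
original transform needs $\Omega(2^d)$ rows.
\end{remark}

\begin{remark}
The threshold is the same over the reals. If $f$ is a $(D,1/10)$-embedding of
$\R^N$ with $m$ queries, then $x\mapsto(f(\re x),f(\im x))$ is a
$(D,1/5)$-embedding of $\C^N$ with $4m$ queries, because $\ip vx$ and
$\ip{\bar v}x$ determine $\ip v{\re x}$ and $\ip v{\im x}$. Conversely, a complex
query $\bigotimes_k(a_k+ib_k)$ can be replaced by $d+1$ real ones, by
interpolating the polynomial $t\mapsto\bigotimes_k(a_k+tb_k)$.
\end{remark}

\subsection{Preliminaries}

A standard Gaussian vector in $\C^n$ equals $\rho x$, where $x$ is spherical and
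independent of $\rho>0$, and
$\E\rho^{2\theta}=\Gamma(n+\theta)/(n^\theta\Gamma(n))$. For independent spherical
$x_k\in\C^{n_k}$ and $\theta\ge0$, we therefore have
\begin{equation}\label{eq:K}
 K(\theta):=\prod_{k=1}^d\E|x_k(1)|^{2\theta}
 =\Gamma(1+\theta)^d\prod_{k=1}^d\frac{n_k^\theta\,\Gamma(n_k)}{\Gamma(n_k+\theta)} .
\end{equation}
Here $K(1)=1$, $(\log K)'(1)=H$, and $(\log K)''\le d\,\psi'(1)<2d$. Taylor's
theorem gives
\begin{equation}\label{eq:taylor}
 K(1+\beta)\le e^{\beta H+\beta^2d},\qquad
 \Gamma(2+\beta)^d\le e^{\beta(1-\gamma)d+\beta^2d}\qquad(\beta\ge-1).
\end{equation}
Jensen's inequality and $\psi(n)\ge\log n-1/n$ give
$\E\rho^{2\theta}\ge e^{-1/n}$ for $0\le\theta\le1$, so that
\begin{equation}\label{eq:Klarge}
 K(\theta)\le\Gamma(1+\theta)^d\exp\Big(\sum_k1/n_k\Big)\qquad(0\le\theta\le1).
\end{equation}

\begin{lemma}\label{lem:opt}
Let $u\ge1$ and $L>0$. If $K(\theta)u^{1-\theta}\ge e^{-L}$ for all
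$\theta\in(0,1)$, then $\log u\ge H-2\sqrt{dL}$.
\end{lemma}

\begin{proof}
If $L\ge d$, the claimed bound is negative. Otherwise take $\theta=1-\beta$ with
$\beta=\sqrt{L/d}$. By \eqref{eq:taylor},
$\beta\log u\ge\beta H-\beta^2d-L$.
\end{proof}

\subsection{Optimal distortion at and below the threshold}

The term $\sqrt d$ in the two theorems is the true width of the transition.

\begin{theorem}\label{thm:profile}
Let $d\to\infty$ with $\sum_k1/n_k\to0$. Consider sequences of
$(D,\eta)$-embeddings that use $m$ Kronecker queries and have $\eta\to0$.
\begin{enumerate}
\item[(i)] Suppose $\log m=(1-\gamma)d+(z+o(1))\sqrt{(\pi^2/6-1)d}$ for a fixed
$z\in\R$. Then every such sequence has
\[
 D^2\ \ge\ \frac1{\mathcal N(z)}-o(1).
\]
\item[(ii)] Suppose $\log m=(\mu+o(1))d$ with $0<\mu<1-\gamma$. Let
$\theta\in(0,1)$ be the solution of
$\theta\psi(1+\theta)-\log\Gamma(1+\theta)=\mu$. Then every such sequence has
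\[
 D^2\ \ge\ \exp\big((\mu-\psi(1+\theta))\,d-o(d)\big).
\]
\end{enumerate}
Both bounds are attained by linear maps with at most $m$ Gaussian Kronecker rows.
\end{theorem}

\subsection{Applications to CP tensor decomposition}

A step of alternating least squares for the CP model solves problems
$\min_y\|Ay-b\|$, where the columns of $A$ are Kronecker vectors and $b$ is
arbitrary. Apply Theorem~\ref{thm:upper} to the span of $b$ and the columns of
$A$, and let $r$ be its dimension. The minimizer of $\|\Phi(Ay-b)\|$ then has
squared residual within a factor $(1+\eps)/(1-\eps)$ of the optimum. For fixed
$\eps$ and $\eta$, Fourier mixing achieves this with
\[
 r\,\exp\Big((1-\gamma)d+O\big(\sqrt{d\log(2r)}\big)\Big)
\]
rows. The corresponding bound in \cite{JKW} is proportional to $r^{2d}$. The next
result shows that, for subspace embeddings, the factors $r$ and $e^H$ must
multiply.

\begin{proposition}\label{prop:subspace}
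Let $r\le n_d$. Let $\Phi=BM$ be a random matrix, where $M$ has $m$ Kronecker rows.
Suppose that for every subspace $V$ of dimension $r$, with probability at least
$0.9$ we have $\|x\|\le\|\Phi x\|\le D\|x\|$ for all $x\in V$. Then
\[
 m\ \ge\ r\exp\Big(H-3\sqrt{d\log(100D)}\Big).
\]
\end{proposition}

\section{Bounding the number of queries in Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Background review}

We use two classical facts. The first is due to Schoenberg \cite{Sch}. For every
separable Hilbert space there is a continuous map $\iota$ into the unit sphere of
a real separable Hilbert space such that
\begin{equation}\label{eq:schoenberg}
 \ip{\iota(a)}{\iota(b)}=e^{-\|a-b\|^2}.
\end{equation}
The second is the projection-slice formula. For a Schwartz function $\varphi$ on
$\C^N\cong\R^{2N}$, put $\hat\varphi(w)=\int\varphi(y)e^{-i\re\ip wy}\,dy$. For
every complex subspace $V$ and every $y_0$,
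\begin{equation}\label{eq:slice}
 \int_{y_0+V^\perp}\varphi
 =(2\pi)^{-2\dim V}\int_V\hat\varphi(w)\,e^{i\re\ip w{y_0}}\,dw .
\end{equation}

\subsection{Linearization and a moment inequality}

Let $\mathcal S_m\subset\C^N$ be the set of sums of $m$ Kronecker vectors. It
contains the linear span of any $m$ Kronecker vectors. We first replace an
arbitrary embedding by a single random element of $\mathcal S_m$.

\begin{proposition}\label{prop:linear}
Suppose a $(D,\eta)$-embedding uses $m$ Kronecker queries. For every $\delta>0$
there is a random vector $w\in\mathcal S_m$ such that, for all $v\in\C^N$,
\begin{equation}\label{eq:linear}
 (1-\eta)e^{-D^2\|v\|^2}-\delta\|v\|
 \ \le\ \E\cos\re\ip wv\ \le\ e^{-\|v\|^2}+\eta+\delta\|v\| .
\end{equation}
\end{proposition}

The following lemma takes care of adaptivity.

\begin{lemma}\label{lem:spectrum}
Let $u$ be a bounded Hilbert-valued function on $\C^N$ that is computed
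deterministically with $m$ adaptive Kronecker queries. If $\varphi$ is a Schwartz
function and $\hat\varphi$ vanishes on $\mathcal S_m$, then $\int u\varphi=0$.
\end{lemma}

\begin{proof}
Fix a possible sequence of answers to the first $j$ queries. The inputs that
produce these answers form an affine subspace $\mathcal A=y_0+V^\perp$, where $V$
is the span of the $j$ query vectors. We show that $\int_{\mathcal A}u\varphi=0$
by downward induction on $j$.

If $j=m$, then $u$ is constant on $\mathcal A$ and $V\subset\mathcal S_m$, so
\eqref{eq:slice} applies. If $j<m$, the next query vector $v$ is the same for all
inputs in $\mathcal A$. When $v\in V$, its answer is constant on $\mathcal A$, and
the induction hypothesis applies to $\mathcal A$ itself. When $v\notin V$, the
answers cut $\mathcal A$ into parallel affine subspaces. The integral over each of
them vanishes by the induction hypothesis, and Fubini's theorem finishes the
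step. The case $j=0$ is the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Choose a real Schwartz function $\chi$ with $\int\chi^2=1$ whose Fourier
transform is supported in the ball of radius $\delta/3$. By Plancherel's theorem,
\begin{equation}\label{eq:shift}
 \|\chi(\cdot+v)-\chi\|_{L^2}\le\delta\|v\|/3 .
\end{equation}
Fix the seed of the embedding $f$. Put $u=\iota\circ f$ and $F=u\chi$. Since
$\int\|F\|^2=1$, the function $(2\pi)^{-2N}\|\hat F\|^2$ is a probability density.
Let $w'$ be drawn from it.

If the distance from $\xi$ to $\mathcal S_m=-\mathcal S_m$ exceeds $\delta/3$, then
the Fourier transform of $\varphi(y)=\chi(y)e^{-i\re\ip\xi y}$ vanishes on
$\mathcal S_m$. Lemma~\ref{lem:spectrum} then gives $\hat F(\xi)=0$. So $w'$ is
almost surely within distance $\delta/3$ of $\mathcal S_m$. Using a countable dense
subset of $\mathcal S_m$, choose $w\in\mathcal S_m$ measurably with
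$\|w-w'\|\le2\delta/3$.

By Plancherel's theorem and \eqref{eq:schoenberg}, for the fixed seed,
\[
 \E\cos\re\ip{w'}v=\int\ip{F(y+v)}{F(y)}\,dy
 =\int e^{-\|f(y+v)-f(y)\|^2}\chi(y+v)\chi(y)\,dy .
\]
Replacing $w'$ by $w$ changes the left side by at most $2\delta\|v\|/3$. Replacing
$\chi(y+v)$ by $\chi(y)$ changes the right side by at most $\delta\|v\|/3$, by
\eqref{eq:shift}. Now average over the seed. For every $y$, the embedding property
places $\E e^{-\|f(y+v)-f(y)\|^2}$ between $(1-\eta)e^{-D^2\|v\|^2}$ and
$e^{-\|v\|^2}+\eta$.
\end{proof}

We next bound the response of an element of $\mathcal S_m$ to a random Kronecker
vector. The induction requires a matrix-valued statement. An \emph{$m$-term form}
of degree $d$ is a map
\[
 T(x_1,\ldots,x_d)=\sum_{i=1}^m\Big(\prod_{k=1}^d\ip{v_{ik}}{x_k}\Big)C_i ,
\]
where the $C_i$ are matrices of a common size and of rank at most one. We put
\[
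 \|T\|_F^2=\sum_{j_1,\ldots,j_d}\|T(e_{j_1},\ldots,e_{j_d})\|_F^2 .
\]
This is the norm of the sum. The individual terms may be arbitrarily larger.

\begin{proposition}\label{prop:moment}
Let $T$ be an $m$-term form of degree $d$.
\begin{enumerate}
\item[(a)] Let $G=T(g_1,\ldots,g_d)$ with independent standard Gaussian $g_k$, and
let $\Ein(y)=\int_0^y(1-e^{-t})\,dt/t$. For every $s>0$,
\[
 \E\tr\Ein(sGG^*)\ \le\ m\,\E\Ein\big(s\|T\|_F^2\,\Pi_d/m\big).
\]
\item[(b)] Let $X=T(x_1,\ldots,x_d)$ with independent spherical $x_k$. For every
$\theta\in(0,1)$,
\[
 \E\tr(XX^*)^\theta\ \le\ K(\theta)\,m^{1-\theta}\,\|T\|_F^{2\theta}.
\]
\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{sec:moment}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $w$ from Proposition~\ref{prop:linear} with $\eta=1/5$ and $\delta=1/2000$.
Put $t=(20D^2N)^{-1/2}$. We test \eqref{eq:linear} on two random vectors, both
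independent of $w$.

First let $v=tg$, with $g$ standard Gaussian in $\C^N$. Then
$\E D^2\|v\|^2=1/20$, and Jensen's inequality gives
\[
 \E e^{-t^2\|w\|^2/4}=\E\cos\re\ip wv\ \ge\ 0.8\,e^{-1/20}-\delta\ \ge\ 0.76 .
\]
Consequently
\begin{equation}\label{eq:short}
 \PP(t\|w\|>3)\le\frac{0.24}{1-e^{-9/4}}\le0.27 .
\end{equation}

Next let $v=10Dt\,x_1\otimes\cdots\otimes x_d$, with independent spherical $x_k$.
Then $\|v\|^2=5$, so
\begin{equation}\label{eq:far}
 \E\big[1-\cos\re\ip wv\big]\ \ge\ 1-e^{-5}-0.2-\sqrt5\,\delta\ \ge\ 0.79 .
\end{equation}
Fix $\theta\in(0,1)$. For real $a$ we have $1-\cos a\le2\min\{1,|a|^{2\theta}\}$.
Given $w\in\mathcal S_m$, the map
$(x_1,\ldots,x_d)\mapsto\ip w{x_1\otimes\cdots\otimes x_d}$ is a scalar $m$-term
form of norm $\|w\|$. Apply Proposition~\ref{prop:moment}(b) on the event
$t\|w\|\le3$, and use \eqref{eq:short} on its complement. This gives
\[
 \E\big[1-\cos\re\ip wv\big]\ \le\ 0.54+2\,(30D)^{2\theta}K(\theta)\,m^{1-\theta}.
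\]
Comparing with \eqref{eq:far}, we obtain
\begin{equation}\label{eq:master}
 K(\theta)\,m^{1-\theta}\ \ge\ \tfrac18\,(30D)^{-2\theta}\qquad(0<\theta<1).
\end{equation}
The right side is at least $(100D)^{-2}$. Lemma~\ref{lem:opt} with
$L=2\log(100D)$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:subspace}}

Let $g$ be standard Gaussian in $\C^N$. Given $\Phi\ne0$, the ratio
$Z=\|\Phi g\|^2/\|\Phi\|_F^2$ is a convex combination of exponentials of mean one.
Hence $\PP(Z\le1/30)\le e\,\E e^{-30Z}\le e/31<0.1$. Each of the events
$\|g\|^2>10N$ and $\|\Phi g\|>D\|g\|$ also has probability at most $0.1$. So the
event $\Omega=\{\|\Phi\|_F^2\le300D^2N\}$ has probability at least $0.7$.

Let $N'=N/n_d$, and let $K'$ be defined by \eqref{eq:K} for the first $d-1$ modes.
Independently of $\Phi$, draw spherical $x_1,\ldots,x_{d-1}$ and a uniform
$r$-element set $J\subset\{1,\ldots,n_d\}$. Let $X=T(x_1,\ldots,x_{d-1})$ be the
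matrix with columns $\Phi(x_1\otimes\cdots\otimes x_{d-1}\otimes e_j)$, $j\in J$.
Then $T$ is an $m$-term form, and $\E_J\|T\|_F^2=(r/n_d)\|\Phi\|_F^2$.

The $r$ Kronecker vectors used here are orthogonal and have squared norm $N'$.
With probability at least $0.6$, therefore, $\Omega$ holds and
$X^*X\succeq N'I_r$. Proposition~\ref{prop:moment}(b) and Jensen's inequality give
\[
 0.6\,r\,(N')^\theta\ \le\ \E\big[\mathbf 1_\Omega\tr(XX^*)^\theta\big]
 \ \le\ K'(\theta)\,m^{1-\theta}\,(300D^2rN')^\theta .
\]
Thus $K'(\theta)(m/r)^{1-\theta}\ge(100D)^{-2}$. Clearly $m\ge r$, so
Lemma~\ref{lem:opt} yields
\[
 \log(m/r)\ge H-h(n_d)-\sqrt{8d\log(100D)} .
\]
Finally, $h(n_d)\le1-\gamma\le(3-\sqrt8)\sqrt{d\log100}$ because $d\ge2$. \qed

\section{Bounding the moments in Proposition~\ref{prop:moment}}\label{sec:moment}

\subsection{Proof ingredients}

The function $\Ein$ is entire. On $[0,\infty)$ it is increasing and concave, and it
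grows logarithmically. From $\Ein(y)=\int_0^1(1-e^{-ty})\,dt/t$ we get
\begin{equation}\label{eq:einlog}
 \E\Ein(yE)=\log(1+y).
\end{equation}
By scaling, for $0<\theta<1$ there is a constant $c_\theta\in(0,\infty)$ with
\begin{equation}\label{eq:mellin}
 \int_0^\infty\Ein(sy)\,s^{-1-\theta}\,ds=c_\theta\,y^\theta\qquad(y\ge0).
\end{equation}

\begin{theorem}[Sharp noncommutative Khintchine inequality]\label{thm:nck}
Let $A_1,\ldots,A_n\in\C^{a\times b}$, and let $G=\sum_kg(k)A_k$ with $g$ standard
Gaussian in $\C^n$. Put $P=\sum_kA_kA_k^*$ and $Q=\sum_kA_k^*A_k$. Then
\begin{equation}\label{eq:nck}
 \E\tr\Ein(GG^*)\ \le\ \tfrac12\log\det(I+P)+\tfrac12\log\det(I+Q).
\end{equation}
Consequently, for $0<\theta<1$,
\begin{equation}\label{eq:nckp}
 \E\tr(GG^*)^\theta\ \le\ \Gamma(1+\theta)\,\frac{\tr P^\theta+\tr Q^\theta}2 .
\end{equation}
Both inequalities are equalities when $a=b=1$.
\end{theorem}

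\begin{remark}
Concavity alone gives \eqref{eq:nckp} with the constant $1$. The whole exponential
lower bound comes from the improvement to $\Gamma(1+\theta)<1$. It is essential
that $g$ is complex. If $g$ is real and the $A_k$ are anticommuting Hermitian
unitaries, then $GG^*=\|g\|^2I$, and no constant below $1$ works for all $n$.
\end{remark}

The proof rests on an inequality for the gradient of the left side of
\eqref{eq:nck}. Put
\[
 \Psi=\Ein'(GG^*)\,G,\qquad B_k=\E\big[\,\overline{g(k)}\,\Psi\,\big].
\]
The derivative of $\E\tr\Ein(GG^*)$ in the direction $(\dot A_k)_k$ is
$2\re\sum_k\tr(\dot A_k^*B_k)$. Differentiation under the expectation is allowed
because $0<\Ein'\le1$ on $[0,\infty)$.

\begin{lemma}\label{lem:gradient}
For all $A_1,\ldots,A_n$,
\[
 \sum_k\tr\Big(A_k^*\big(B_k+\tfrac12PB_k+\tfrac12B_kQ\big)\Big)\ \le\ \sum_k\|A_k\|_F^2 .
\]
\end{lemma}

\begin{proof}
Since $y\Ein'(y)=1-e^{-y}$ and $\sum_k\overline{g(k)}A_k^*=G^*$, we have
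\begin{equation}\label{eq:ident}
 \sum_kB_kA_k^*=I-\E e^{-GG^*},\qquad \sum_kA_k^*B_k=I-\E e^{-G^*G}.
\end{equation}
Let $\partial_k$ be the holomorphic Wirtinger derivative in $g(k)$, so that
$\partial_kG=A_k$ and $\partial_kG^*=0$. Then
\[
 \partial_k\big[(GG^*)^jG\big]=\sum_{i=0}^j(GG^*)^iA_k(G^*G)^{j-i}.
\]
Express $A_k$ in orthonormal eigenbases of $GG^*$ and $G^*G$, and sum the power
series of $\Ein'$. The entry of $\partial_k\Psi$ that belongs to a pair of
eigenvalues $(x,y)$ is the corresponding entry of $A_k$ multiplied by the divided
difference of $1-e^{-t}$ at $x$ and $y$. This multiplier equals
\[
 \int_0^1e^{-\lambda x-(1-\lambda)y}\,d\lambda\ \le\ \frac{e^{-x}+e^{-y}}2 .
\]
In particular $\partial_k\Psi$ is bounded, and Gaussian integration by parts gives
$B_k=\E\,\partial_k\Psi$. It follows that
\[
 \sum_k\tr(A_k^*B_k)\ \le\ \tfrac12\tr\big(P\,\E e^{-GG^*}\big)
 +\tfrac12\tr\big(Q\,\E e^{-G^*G}\big).
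\]
Substitute \eqref{eq:ident}, and use $\tr P=\tr Q=\sum_k\|A_k\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nck}]
Fix $\epsilon>0$. On $(\C^{a\times b})^n$ consider the differentiable function
\[
 \mathcal J(A)=\E\tr\Ein(GG^*)-\tfrac12\log\det(I+P)-\tfrac12\log\det(I+Q)
 -\epsilon\sum_k\|A_k\|_F^2 .
\]
The first term is at most $a\Ein(\sum_k\|A_k\|_F^2)$. Hence
$\mathcal J(A)\to-\infty$ as $A\to\infty$, and $\mathcal J$ attains its maximum. At
a maximizer the gradient vanishes, which means that
\[
 B_k=\tfrac12(I+P)^{-1}A_k+\tfrac12A_k(I+Q)^{-1}+\epsilon A_k
 \qquad\text{for every }k .
\]
Work in orthonormal eigenbases of $P$ and $Q$, with eigenvalues $p_i$ and $q_j$.
The left side of Lemma~\ref{lem:gradient} becomes
\[
 \sum_{k,i,j}|A_k(i,j)|^2
 \left(\frac1{2(1+p_i)}+\frac1{2(1+q_j)}+\epsilon\right)\frac{(1+p_i)+(1+q_j)}2 .
\]
By the inequality between the arithmetic and harmonic means, this is at least
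$(1+\epsilon)\sum_k\|A_k\|_F^2$. The lemma therefore forces $A=0$. So
$\mathcal J\le\mathcal J(0)=0$ everywhere, and $\epsilon\to0$ gives \eqref{eq:nck}.

By \eqref{eq:einlog}, inequality \eqref{eq:nck} for the matrices $\sqrt sA_k$ reads
\begin{equation}\label{eq:step}
 \E\tr\Ein(sGG^*)\ \le\ \tfrac12\,\E\tr\Ein(sE\,P)+\tfrac12\,\E\tr\Ein(sE\,Q).
\end{equation}
Integrating against $s^{-1-\theta}ds$ gives \eqref{eq:nckp}, by \eqref{eq:mellin}
and $\E E^\theta=\Gamma(1+\theta)$. When $a=b=1$, the variable $|G|^2$ has the law
of $EP$, and equality holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}

We prove (a) for all degrees $d\ge0$ by induction, for all $s>0$ and all matrix
sizes at once.

For $d=0$ we have $\Pi_0=1$, and $G$ is a fixed matrix of rank at most $m$. Since
$\Ein$ is concave and vanishes at zero,
$\tr\Ein(sGG^*)\le m\Ein(s\|G\|_F^2/m)$.

For $d\ge1$, put $A_j=T(g_1,\ldots,g_{d-1},e_j)$, so that $G=\sum_jg_d(j)A_j$. Let
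$G_{\rm row}$ be the block row formed by $A_1,\ldots,A_{n_d}$, and let $G_{\rm col}$
be the block column. Both are $m$-term forms of degree $d-1$ in
$g_1,\ldots,g_{d-1}$, since their coefficient matrices $v_{id}^*\otimes C_i$ and
$\overline{v_{id}}\otimes C_i$ have rank at most one. Both forms have norm
$\|T\|_F$. Moreover $P=G_{\rm row}G_{\rm row}^*$, and $Q=G_{\rm col}^*G_{\rm col}$
has the same nonzero eigenvalues as $G_{\rm col}G_{\rm col}^*$.

Apply \eqref{eq:step} conditionally on $g_1,\ldots,g_{d-1}$. Then condition on $E$
and apply the induction hypothesis with $sE$ in place of $s$. We obtain
\begin{align*}
 \E\tr\Ein(sGG^*)
 &\le\tfrac12\,\E\tr\Ein(sE\,G_{\rm row}G_{\rm row}^*)
    +\tfrac12\,\E\tr\Ein(sE\,G_{\rm col}G_{\rm col}^*)\\
 &\le m\,\E\Ein\big(s\|T\|_F^2\,E\,\Pi_{d-1}/m\big).
\end{align*}
This proves (a).

Integrating (a) as in \eqref{eq:mellin} gives
$\E\tr(GG^*)^\theta\le\Gamma(1+\theta)^dm^{1-\theta}\|T\|_F^{2\theta}$. Write
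$g_k=\rho_kx_k$ with $x_k$ spherical. By multilinearity and independence, the left
side equals $\E\tr(XX^*)^\theta\prod_k\E\rho_k^{2\theta}$. Dividing by the product
and using \eqref{eq:K} proves (b). \qed

\section{Bounding the embedding dimension in Theorem~\ref{thm:upper}}\label{sec:upper}

We use two known inequalities.

\begin{lemma}[\cite{KK,BC}]\label{lem:steinhaus}
Let $\xi_1,\ldots,\xi_n$ be independent and uniform on the unit circle. For
$a\in\C^n$ and $q\ge2$, we have
$\E|\sum_ja(j)\xi_j|^q\le\Gamma(1+q/2)\,\|a\|^q$.
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality \cite{Tro}]\label{lem:bernstein}
Let $Z_i$ be independent centered Hermitian $r\times r$ matrices with
$\|Z_i\|\le R$ and $\|\sum_i\E Z_i^2\|\le\sigma^2$. For $t>0$,
\[
 \PP\Big(\big\|\textstyle\sum_iZ_i\big\|\ge t\Big)
 \le2r\exp\Big(-\dfrac{t^2/2}{\sigma^2+Rt/3}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
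Put $\beta=\sqrt{L/d}$ and $q=2+2\beta$. A row of $\sqrt m\,\Phi$ has the form $y^*$,
where $y=y_1\otimes\cdots\otimes y_d$ has independent factors. They satisfy
$\E|\ip{y_k}a|^q\le\kappa_k\|a\|^q$ for all $a$. For Fourier mixing we may take
$\kappa_k=\Gamma(2+\beta)$, by Lemma~\ref{lem:steinhaus}. For Haar mixing $y_k$ is
spherical, and $\prod_k\kappa_k=K(1+\beta)$.

Write $x=\sum_jx^{(j)}\otimes e_j$ and $y=y'\otimes y_d$. Conditioning on $y'$ and
using the triangle inequality in $L^{q/2}$ gives
\[
 \|\ip yx\|_{L^q}^2\le\kappa_d^{2/q}\Big\|\sum_j|\ip{y'}{x^{(j)}}|^2\Big\|_{L^{q/2}}
 \le\kappa_d^{2/q}\sum_j\|\ip{y'}{x^{(j)}}\|_{L^q}^2 .
\]
By induction on $d$ and \eqref{eq:taylor}, every unit vector $x\in\C^N$ satisfies
\begin{equation}\label{eq:rowmoment}
 \E|\ip yx|^{2+2\beta}\le\prod_k\kappa_k\le e^{\beta\bar H+L}.
\end{equation}

Let $W\in\C^{N\times r}$ have orthonormal columns spanning $V$, and let
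$z_1^*,\ldots,z_m^*$ be the rows of $\sqrt m\,\Phi W$. We must show that
$\|\frac1m\sum_iz_iz_i^*-I\|\le\eps$ with probability at least $1-\eta$. Given
$U=U_1\otimes\cdots\otimes U_d$, the $z_i$ are independent and identically
distributed, and $\E[z_iz_i^*\mid U]=I$ because $U$ is unitary.

Put $\tau=\exp(\bar H+2\sqrt{dL})$, and call $z_i$ \emph{long} if
$\|z_i\|^2>r\tau$. By convexity and \eqref{eq:rowmoment},
$\E(\|z_i\|^2/r)^{1+\beta}\le e^{\beta\bar H+L}$. Hence
\[
 \E\big[\|z_i\|^2\mathbf 1_{z_i\text{ long}}\big]
 \le r\tau^{-\beta}e^{\beta\bar H+L}=re^{-L}=\frac{\eps\eta}{16}.
\]
By Markov's inequality, outside an event of probability $\eta/2$ both
\[
 \frac1m\sum_iz_iz_i^*\mathbf 1_{z_i\text{ long}}
 \qquad\text{and}\qquad
 \E\big[z_1z_1^*\mathbf 1_{z_1\text{ long}}\mid U\big]
\]
have norm at most $\eps/4$.

Conditionally on $U$, apply Lemma~\ref{lem:bernstein} to the centered versions of
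$z_iz_i^*\mathbf 1_{z_i\text{ not long}}$, with $R=r\tau$, $\sigma^2=mr\tau$ and
$t=m\eps/2$. Their average has norm above $\eps/2$ with probability at most
\[
 2r\exp\Big(-\frac{m\eps^2}{10r\tau}\Big)\le2re^{-L}\le\frac\eta2 .
\]
The three errors add up to at most $\eps$.
\end{proof}

\section{Further discussions}\label{sec:disc}

The results concern large degree. For small $d$ the $\sqrt d$ terms dominate, and
for fixed $d$ and large $p$ the bound of \cite{BKW} is better than
Theorem~\ref{thm:upper}. Our upper and lower exponents agree when $\log p$,
$\log r$ and $\log(1/\eps)$ are $o(d)$. We have not determined the exponent when
one of them is proportional to $d$.

The lower bound uses the Euclidean geometry of the target through
\eqref{eq:schoenberg}. It does not cover a decoder that keeps all the measurements
and estimates a distance from them by an arbitrary rule. We do not know the
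optimal base for non-adaptive Kronecker measurements with such a decoder.

\appendix
\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

In case (i) put $\nu=\mathcal N(z)$. We first show that, for every fixed $y\ge0$,
\begin{equation}\label{eq:clt}
 m\,\E\Ein(y\Pi_d/m)\to\nu y,\qquad m\,\E\big[1-e^{-y\Pi_d/m}\big]\to\nu y .
\end{equation}
Let $\E_*$ denote expectation under the measure with density $\Pi_d$. For $y>0$,
each expression equals $y\,\E_*k(y\Pi_d/m)$, where $k(t)$ is $\Ein(t)/t$ or
$(1-e^{-t})/t$. Both functions are bounded, tend to $1$ as $t\to0$, and tend to $0$
as $t\to\infty$. Under $\E_*$ the variables $\log E_j$ are independent and
identically distributed, with mean $\psi(2)=1-\gamma$ and variance
$\psi'(2)=\pi^2/6-1$. The central limit theorem now gives \eqref{eq:clt}. The same
limits hold with $\Pi_{d-1}$ in place of $\Pi_d$.

\subsection{The lower bounds}

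Part (ii) follows from \eqref{eq:master} and \eqref{eq:Klarge}, which give
\[
 \frac{\log D^2}d\ \ge\ -\frac{\log\Gamma(1+\theta)+(1-\theta)\mu}\theta-o(1)
 =\mu-\psi(1+\theta)-o(1).
\]

For (i), suppose that the distortion is at most a fixed $D$ along a subsequence. We
show that $\nu D^2\ge1$. Take $w$ from Proposition~\ref{prop:linear} with
$\delta\to0$, and put $Y=\|w\|^2/(4N)$. Let $g\in\C^N$ and $g_k\in\C^{n_k}$ be
independent standard Gaussian vectors. Both $\|g\|^2/N$ and
$\|g_1\otimes\cdots\otimes g_d\|^2/N$ have mean one. Their variances, $1/N$ and
$\prod_k(1+1/n_k)-1$, tend to zero.

Testing \eqref{eq:linear} on $v=\sqrt{s/N}\,g$ gives, for every fixed $s>0$,
\begin{equation}\label{eq:laplaceY}
 \E\big[1-e^{-sY}\big]\le sD^2+o(1).
\end{equation}
Now test it on $v=\sqrt{s/N}\,g_1\otimes\cdots\otimes g_d$. Let $G$ be the vector
with entries $\ip w{g_1\otimes\cdots\otimes g_{d-1}\otimes e_j}$. It is an $m$-term
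form of degree $d-1$ and norm $\|w\|$. Integrating over $g_d$ gives
\[
 1-e^{-s}-o(1)\ \le\ \E\big[1-e^{-s\|G\|^2/(4N)}\big].
\]
We have $1-e^{-t}\le\min\{1,\Ein(t)\}$. By Proposition~\ref{prop:moment}(a), applied
conditionally on $w$, the right side is at most $\E R_d(sY)$, where
\[
 R_d(y)=\min\big\{1,\ m\,\E\Ein(y\Pi_{d-1}/m)\big\}.
\]
By \eqref{eq:clt}, $R_d(y)\to\min\{1,\nu y\}$. The convergence is uniform on
$[0,\infty)$, since each $R_d$ is increasing and at most $1$, and the limit is
continuous and eventually equal to $1$.

For every $\lambda>0$, concavity gives
$\min\{1,t\}\le(1-e^{-\lambda t})/(1-e^{-\lambda})$ for $t\ge0$. Combining this with
\eqref{eq:laplaceY} and letting $d\to\infty$, we get
\[
 1-e^{-s}\ \le\ \frac{\lambda}{1-e^{-\lambda}}\;s\,\nu D^2 .
\]
Divide by $s$ and let $s$ and $\lambda$ tend to zero. This gives $\nu D^2\ge1$.

\subsection{The constructions}

Let $\sqrt m\,\Phi$ have independent rows distributed as
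$(g_1\otimes\cdots\otimes g_d)^*$. Fix a unit vector $x$. All estimates below are
uniform in $x$. The variable $Z=\|\Phi x\|^2$ is the average of $m$ independent
copies of $F=|\ip{g_1\otimes\cdots\otimes g_d}x|^2$, and $\E F=1$.

Let $F_k$ be the squared norm of the contraction of $x$ with $g_1,\ldots,g_k$, so that
$F_0=1$ and $F_d=F$. Given $g_1,\ldots,g_{k-1}$, the variable $F_k$ is $F_{k-1}$ times
a convex combination of exponentials of mean one. Hence
$\E\varphi(F_k)\le\E\varphi(F_{k-1}E_k)$ for every bounded convex $\varphi$ on
$[0,\infty)$. The function $t\mapsto\E\varphi(tE_k)$ is again bounded and convex, so
iteration gives $\E\varphi(F)\le\E\varphi(\Pi_d)$. With $\varphi(t)=e^{-st/m}$ we
obtain
\begin{equation}\label{eq:laplaceZ}
 \E e^{-sZ}\ \le\ \exp\Big(-m\,\E\big[1-e^{-s\Pi_d/m}\big]\Big)\qquad(s>0).
\end{equation}

\emph{Case (ii).} Fix a small $\epsilon>0$, and let
$a=m^{-1}e^{(\psi(1+\theta)-\epsilon)d}$. The Cram\'er rate function of $\log E$ takes
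the value $\mu$ at $\psi(1+\theta)$, and it is strictly increasing to the right of the
mean $\psi(1)$. By Cram\'er's theorem, $m\,\PP(\Pi_d\ge ma)\to\infty$. Taking $s=1/a$
in \eqref{eq:laplaceZ} gives
\[
 \PP(Z\le a)\le e\cdot\exp\big(-(1-e^{-1})\,m\,\PP(\Pi_d\ge ma)\big)\to0 .
\]
Also $\PP(Z>d)\le1/d$. So $a^{-1/2}\Phi$ is an embedding with $D^2=d/a$ and
$\eta\to0$. Letting $\epsilon$ tend to zero slowly gives the stated exponent.

\emph{Case (i).} To control the upper tail we randomize the number of rows. Put
\[
 J=\lfloor d^{1/4}\rfloor,\qquad m_0=\lfloor m/J^{2J}\rfloor,\qquad m_j=m_0J^{2j}.
\]
Draw $j$ uniformly from $\{1,\ldots,J\}$, and use the map above with $m_j\le m$ rows.
Since $\log(m/m_j)=o(\sqrt d)$ uniformly in $j$, the limits \eqref{eq:clt} hold
uniformly with $m_j$ in place of $m$. By \eqref{eq:laplaceZ},
\[
 \PP(Z\le\nu-\epsilon)\le e^{-s\epsilon+o(1)}
\]
for all fixed $s,\epsilon>0$. As $s$ is arbitrary, this probability tends to zero.

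For the upper tail, split each copy of $F$ at $m_j/J$ and at $m_jJ$.
\begin{itemize}
\item The probability that some copy exceeds $m_jJ$ is at most $1/J$, by Markov's
inequality and a union bound.
\item The intervals $(m_j/J,\,m_jJ]$ are disjoint. Averaged over $j$, the values in the
middle range therefore contribute at most $1/J$ to $\E Z$.
\item Given $j$, the contribution to $Z$ of the values at most $m_j/J$ has mean at most
$1$ and variance at most $1/J$.
\end{itemize}
Hence $\PP(Z\ge1+\epsilon)\to0$. After rescaling, we have an embedding with
$D^2=(1+\epsilon)/(\nu-\epsilon)$ and $\eta\to0$. Letting $\epsilon$ tend to zero slowly
completes the proof. \qed

\end{document}
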